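# Intermediate graphs and a short proof of the α-density theorem for non-convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahal, Ziadi and Ellaia gave a sufficient condition for a curve to pass within an explicit distance of every point of a compact set bounded by Hölder graphs. We give a short proof of their theorem, with the same constant and under their standing assumptions: $\alpha$ is small, and each passage between the lower and upper boundaries has height at least $\alpha$. We draw a graph between the two boundaries through the point to be approximated, and observe that the curve must cross it. One induction, without case distinctions, completes the proof. For a fixed set with non-empty interior and small $\alpha$, the height assumption can be removed. For small $\alpha$, the same graphs also give the density of the authors' explicit curves under a weaker frequency condition.

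**Keywords:** $\alpha$-dense curves, constrained global optimization, dimensionality reduction, Hölder condition, intermediate value theorem

## 1. Introduction

Consider the minimization of a Hölder function $F$ over a set

$$
D=\{x\in\Omega:\ a\le x_1\le b,\ \ \varphi_i(x_1,\dots,x_{i-1})\le x_i\le\psi_i(x_1,\dots,x_{i-1}),\ 2\le i\le n\},
$$

where $n\ge2$, $a<b$, and $\Omega\subset\mathbb R^n$ is a compact hyper-rectangle. On the corresponding projections of $\Omega$, the boundary functions satisfy

$$
|\varphi_i(y)-\varphi_i(z)|\le h_i\|y-z\|^{\beta_i},\qquad
|\psi_i(y)-\psi_i(z)|\le H_i\|y-z\|^{\gamma_i},\tag{1}
$$

with $h_i,H_i>0$ and $0<\beta_i,\gamma_i<1$. As in [4, Section 3.1], $\|\cdot\|$ is the sup-norm. If a curve $\ell$ in $D$ comes close to every point of $D$, the problem can be approximated by minimizing the univariate function $F\circ\ell$.

Such curves were developed by Cherruault and his collaborators. See Mora and Cherruault [3] and Ziadi and Cherruault [5] for hyper-rectangles, and Guettal and Ziadi [2] for the Lipschitz setting. The general criterion for Hölder boundaries is the main result of Rahal, Ziadi and Ellaia [4, Theorem 1], and theirs is the only earlier proof of it that we know.

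That proof tries to bring the coordinate $\ell_i$ to the level $x_i$ of a given point $x\in D$. Because the boundaries move, this level may lie below, inside or above the range swept by $\ell_i$. The three cases are examined for $n=2$, and again for the second, third and last coordinates. The argument also requires subintervals whose images are prescribed exactly.

Our aim is to remove these steps. We replace the level $x_i$, which the curve can miss, by a graph through $x$, which it cannot miss. The only tool needed is then the intermediate value theorem.

The nested parameter intervals and the recursion for the constants are taken from [4]. Convex combinations of $\varphi_i$ and $\psi_i$ are the standard way to parametrize $D$, and [4] uses them to define explicit curves. Our contribution is to use them in the density proof, with weights fixed by the target point.

Section 2 sets up the notation. Section 3 proves the theorem and then treats the explicit curves. Section 4 contains two examples, and Section 5 concludes.

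## 2. Preliminaries and notation

### 2.1. Lower and upper boundaries

We regard $\varphi_i$ and $\psi_i$ as functions on $\Omega$ that depend only on the first $i-1$ coordinates, and we put $\varphi_1=a$, $\psi_1=b$. Let

$$
\|y\|_k=\max_{1\le j\le k}|y_j|,\qquad \omega_i(r)=\max(h_ir^{\beta_i},H_ir^{\gamma_i}),
$$

with $\|y\|_0=0$ and $\omega_1=0$. Each $\omega_i$ is non-decreasing. By (1) and the triangle inequality, every convex combination $g$ of $\varphi_i$ and $\psi_i$ with constant weights satisfies

$$
|g(y)-g(z)|\le\omega_i(\|y-z\|_{i-1}),\qquad y,z\in\Omega.\tag{2}
$$

### 2.2. The sequence of parameters

For $\alpha>0$, define

$$
r_0=0,\qquad r_i=\alpha+\omega_i(r_{i-1}),\qquad \rho=\max\{r_{n-1},\,\omega_n(r_{n-1})\}.
$$

The parameters of [4] are $\delta_i=r_i/\alpha$ and $\lambda_n=\max\{1,\omega_n(r_{n-1})/r_{n-1}\}$. Hence

$$
\rho=\delta_{n-1}\lambda_n\alpha .
$$

In [4], $\alpha$ is assumed to be very small relative to $D$. We need only

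$$
\alpha\le b-a\qquad\text{and}\qquad r_1\le\dots\le r_{n-1},\tag{S}
$$

both of which the original proof also uses. Condition (S) holds for all sufficiently small $\alpha$. Indeed, every $r_i$ tends to $0$ with $\alpha$, and for $i\ge2$ we have $\omega_i(r)\ge r$ near $0$ because $\beta_i<1$.

## 3. The dimensionality reduction method

Curves are parametrized by $\mathbb I=[0,T]$. An *interval* means a closed subinterval of $\mathbb I$, and $\mathbf m$ is Lebesgue measure.

**Definition 1.** A continuous curve $\ell:\mathbb I\to D$ is *$\rho$-dense in $D$* if for each $x\in D$ there is $s\in\mathbb I$ with $\|\ell(s)-x\|\le\rho$.

### 3.1. Generation of α-dense curves in compact non-convex sets

The following is Theorem 1 of [4]. The height assumption (H) is made there in the paragraph preceding the theorem; we include it in the statement.

**Theorem 1.** *Let $\alpha$ satisfy* (S), *let $\ell=(\ell_1,\dots,\ell_n):\mathbb I\to D$ be continuous, and let $t_2,\dots,t_n>0$. Suppose that:*

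1) *$\ell_1(\mathbb I)=[a,b]$.*

2) *For $2\le i\le n$, every interval of length $t_i$ contains points $t',t''$ with*
$$\ell_i(t')=\varphi_i(\ell(t')),\qquad \ell_i(t'')=\psi_i(\ell(t'')).$$

3) *For $2\le i\le n$, every interval $J$ with $\mathbf m(J)<t_i$ satisfies $\mathbf m(\ell_{i-1}(J))<\alpha$.*

*Suppose also that the points in* 2) *can be chosen with*

$$
|\ell_i(t'')-\ell_i(t')|\ge\alpha.\tag{H}
$$

*Then $\ell$ is $\delta_{n-1}\lambda_n\alpha$-dense in $D$.*

**Proof.** Put $t_1=T$. By 1) and $\alpha\le b-a$, conditions 2) and (H) also hold for $i=1$. For $i=1,\dots,n-1$ in turn, $\ell_i$ varies by at least $\alpha$ on an interval of length $t_i$, so 3) forces $t_{i+1}\le t_i$.

Fix $x\in D$. For each $i$, choose $\theta_i\in[0,1]$ such that

$$
g_i=(1-\theta_i)\varphi_i+\theta_i\psi_i\qquad\text{satisfies}\qquad g_i(x)=x_i.\tag{3}
$$

Since $\varphi_i\le g_i\le\psi_i$ on $D$, the continuous function $\ell_i-g_i\circ\ell$ is $\le0$ at $t'$ and $\ge0$ at $t''$. It therefore has a zero in every interval of length $t_i$. Starting from $J_1=\mathbb I$, choose successively such a zero $s_i\in J_i$ and, for $i<n$, an interval $J_{i+1}$ of length $t_{i+1}$ with $s_i\in J_{i+1}\subset J_i$.

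We show by induction that

$$
\|\ell(t)-x\|_{i-1}\le r_{i-1}\qquad\text{for all }t\in J_i.\tag{4}
$$

For $i=1$ both sides are $0$. If (4) holds for $i$, then (2) gives

$$
|\ell_i(s_i)-x_i|=|g_i(\ell(s_i))-g_i(x)|\le\omega_i(r_{i-1}).\tag{5}
$$

For $i<n$, condition 3) and continuity show that $\ell_i$ varies by at most $\alpha$ on $J_{i+1}$. Thus $|\ell_i-x_i|\le\alpha+\omega_i(r_{i-1})=r_i$ on $J_{i+1}$. Since $J_{i+1}\subset J_i$ and $r_{i-1}\le r_i$, this proves (4) for $i+1$.

Finally, (4) and (5) for $i=n$ give $\|\ell(s_n)-x\|\le\max\{r_{n-1},\omega_n(r_{n-1})\}=\delta_{n-1}\lambda_n\alpha$. ∎

The proof of the main theorem is now complete. The first corollary below is from [4]. The second shows that 1)–3) alone suffice when $\alpha$ is small relative to $D$.

**Corollary 1.** *Theorem 1 remains true if* 3) *is replaced by the following condition: for $i<n$, the function $\ell_i$ is Hölder with constant $c_i$ and exponent $\mu_i$, and $c_it_{i+1}^{\mu_i}<\alpha$.*

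**Proof.** If $\mathbf m(J)<t_{i+1}$, then $\mathbf m(\ell_i(J))\le c_i\,\mathbf m(J)^{\mu_i}<\alpha$. ∎

**Corollary 2.** *Assumption* (H) *can be omitted from Theorem 1 if $D$ contains a cube $\{y:\|y-z\|\le r_{n-1}\}$. In particular, if $D$ has non-empty interior, it can be omitted for all sufficiently small $\alpha$.*

**Proof.** Assumption (H) served only to show that $t_1\ge\dots\ge t_n$, and $t_1\ge t_2$ already follows from 1), 3) and (S). Suppose that $t_1\ge\dots\ge t_i$, where $2\le i<n$. The construction above, applied to $x=z$, can then be carried out as far as $J_i$. By (4), for $t\in J_i$ the two points

$$
(\ell_1(t),\dots,\ell_{i-1}(t),\,z_i\pm\alpha,\,z_{i+1},\dots,z_n)
$$

lie in the cube, and hence in $D$. So $\varphi_i\circ\ell\le z_i-\alpha$ and $\psi_i\circ\ell\ge z_i+\alpha$ on $J_i$. Now 2) gives $\mathbf m(\ell_i(J_i))\ge2\alpha$, and 3) gives $t_i\ge t_{i+1}$. ∎

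### 3.2. Concrete α-dense curves

For frequencies $\alpha_1,\dots,\alpha_n>0$, the curves of [4, Theorem 2] are defined one coordinate at a time by

$$
\ell_i(t)=(1-u_i(t))\,\varphi_i(\ell(t))+u_i(t)\,\psi_i(\ell(t)),\qquad u_i(t)=\sin^2(\alpha_it/2).\tag{6}
$$

In a hyper-rectangle these are the familiar cosine, or Lissajous, curves; see for example [1]. The graphs (3) give their density in $D$ without any Hölder estimate for $\ell$.

**Theorem 2.** *Let $\alpha$ satisfy* (S), *and let $\ell:[0,\pi/\alpha_1]\to D$ be given by* (6). *For $1\le i<n$, let $W_i\ge4\alpha$ be an upper bound for $\psi_i-\varphi_i$ on $D$, and suppose that*

$$
\frac{\alpha_{i+1}}{\pi}\ge\frac{W_i\alpha_i}{2\alpha}.\tag{7}
$$

*Then $\ell$ is $\delta_{n-1}\lambda_n\alpha$-dense in $D$.*

**Proof.** Fix $x\in D$ and take $\theta_i,g_i$ as in (3). For an integer $k$, call $[k\pi/\alpha_i,(k+1)\pi/\alpha_i]$ an *$i$-cell*. The function $u_i$ maps each $i$-cell monotonically onto $[0,1]$.

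Let $i<n$ and $\varepsilon=\alpha/W_i\le1/4$. Each $i$-cell contains a segment of length $4\varepsilon/\alpha_i$ on which $|u_i-\theta_i|\le\varepsilon$. If $\varepsilon\le\theta_i\le1-\varepsilon$, this follows from $|u_i'|\le\alpha_i/2$. Otherwise, take the segment at the appropriate end of the cell and use $\sin^2(2\varepsilon)\le4\varepsilon^2\le\varepsilon$. By (7), the segment has length at least $2\pi/\alpha_{i+1}$, so it contains an $(i+1)$-cell.

Descending in this way from the $1$-cell $[0,\pi/\alpha_1]$, we find $s$ with $|u_i(s)-\theta_i|\le\alpha/W_i$ for $i<n$ and $u_n(s)=\theta_n$. The point $y=\ell(s)$ satisfies

$$
y_i-x_i=(u_i(s)-\theta_i)\bigl(\psi_i(y)-\varphi_i(y)\bigr)+\bigl(g_i(y)-g_i(x)\bigr).
$$

The first term has absolute value at most $\alpha$, and it vanishes for $i=n$. By (2), (S) and induction, $\|y-x\|_i\le r_i$ for $i<n$, and then $|y_n-x_n|\le\omega_n(r_{n-1})$. ∎

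**Remark 1.** Take $W_i=U_i-L_i$, where $L_i\le\varphi_i$ and $U_i\ge\psi_i$ are the constant bounds used in [4]. The hypothesis of [4, Theorem 2], read with $\beta_1=1$ as in its proof, implies

$$
(\alpha_{i+1}/\pi)^{\beta_1\cdots\beta_i}\ge W_i\alpha_i/(2\alpha).\tag{8}
$$

Suppose $\alpha$ is small enough that (S) holds, $2\alpha\le(b-a)\alpha_1$, and $4\alpha\le W_i$ for $i<n$. Then (8) gives $\alpha_2,\dots,\alpha_n\ge\pi$ successively, so (8) implies (7). Theorem 2 therefore contains the result of [4] for such $\alpha$.

The proof in [4] applies Theorem 1 with $t_i=\pi/\alpha_i$, although condition 2) in general needs a full period $2\pi/\alpha_i$. Working with cells avoids this difficulty and keeps the stated constant.

## 4. Examples

**Example 1.** Assumption (H) cannot be deleted without a substitute such as the one in Corollary 2. Take

$$
D=[0,1]\times[0,\alpha/2]\times[0,1],\qquad \ell(t)=\bigl(t,\ \tfrac{\alpha}{2}\sin^2(\pi t/\alpha),\ t\bigr),\quad 0\le t\le1 .
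$$

Conditions 1)–3) hold with $t_2=\alpha$ and $t_3=1$. For fixed Hölder parameters, (S) holds for small $\alpha$, and $\rho\to0$ as $\alpha\to0$. Yet the point $(0,0,1)$ remains at distance at least $1/2$ from the curve.

**Example 2.** Fix $D$ with $n=3$ and $\beta_2=1/2$, as in Problem 2 of [4], and let $\alpha_1=1$. Condition (8) forces $\alpha_3$ to grow at least like $\alpha^{-4}$ as $\alpha\to0$. Equality in (7) gives the same density bound with $\alpha_3$ of order $\alpha^{-2}$.

## 5. Conclusion

A curve in $D$ that travels from the lower boundary to the upper one crosses every intermediate graph. Choosing the graphs through the target point reduces the density theorem of [4] to the estimate (5) and a single induction, with its hypotheses and its constant unchanged.
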